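# Nonseparable Causal Inference with a Categorical Unobserved Confounder via Web Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unobserved confounder is categorical, three conditionally independent proxies or treatments reveal its posterior distribution. To obtain causal effects from it, Saha, Bates and Shah (2026) assume that the outcome regressions are linear in known features, or assume directly that mixing is injective. We prove identification with no known functional form. We suppose that, within each latent class, the $d$ treatments and covariates act on the outcome through an index of dimension $k<d$. The indices are unknown, smooth and nonlinear, and they may differ between classes. The outcome families are also unknown, and the noise need not be additive. Under a weak form of completeness, the indices are identified. The causal effects are then identified unless a specific functional equation has a nonzero solution. Generically it has none, for any number of classes, even when $k=d-1$. If the classes have different indices, no proxies, conditional independence or treatment model are needed. For distinct scalar indices we give a spectral estimator whose finite-sample rate approaches $n^{-1/2}$ as smoothness increases.

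## 1 Introduction

A categorical confounder $U\in\{1,\dots,K\}$ turns an observational study into a mixture. Let $X=(A,Z)\in\mathbb R^d$ collect the treatments $A$ and any covariates $Z$. The outcome $Y$ then has conditional law

$$P(\cdot\mid x)=\sum_{u=1}^K w_u(x)\,P_u(x),\qquad w_u(x)=\mathbb P(U=u\mid X=x),\tag{1}$$

where $P_u(x)$ is the outcome law in class $u$. Causal effects are functionals of the $w_u$ and $P_u$.

Saha, Bates and Shah (2026) recover the weights from three conditionally independent views of $U$, all of which may affect the outcome. Even with known weights, (1) is one equation in $K$ unknown laws. They solve it when the class means are linear in known features. Their nonparametric extension assumes that the solution is unique within a given function class, and they leave nonparametric estimation open. This raises two questions.

> **Identification.** Which structure, short of a known functional form, determines the terms of (1)? When are the three views needed?

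> **Estimation.** Can those terms be estimated nonparametrically, with finite-sample guarantees and without local search?

We answer both for models of the form

$$Y(a)=\Phi_U\big(\theta_U(a,Z),\varepsilon\big),\qquad \varepsilon\perp X\mid U,\qquad \theta_u:\mathbb R^d\to\mathbb R^k,\quad k<d.\tag{2}$$

The index $\theta_u$, the response function $\Phi_u$ and the law of $\varepsilon$ are all unknown, and $\varepsilon$ may have any dimension. For example, two drugs may act on survival through one effective dose, which each disease subtype forms in its own way. Apart from smoothness, the restriction is that each class can trade its inputs against each other in at least one unknown direction.

The mechanism is a count of derivatives. A rich family with $k$ parameters has on the order of $q^k$ independent derivatives of order at most $q$. Families that depend on different indices can cancel only if they have $O(q^{k-1})$. Hence every model that reproduces (1) must use the true indices.

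**Contributions.**

1. Theorem 3.4 identifies the indices, the class-specific outcome laws and the causal effects in (2). Classes with different indices need no proxies. Shared indices are handled once the weights are identified.
2. The remaining obstruction is a functional equation in the weights and indices. It is generically absent for every $K$ and every $k\le d-1$ (Proposition 3.2). When it is present, identification can fail, and it is always present at $k=d$ (Section 3.3).
3. Corollary 4.1 gives nonparametric identification in the multi-proxy and multi-treatment settings. It also covers a binary treatment with no treatment model.
4. Theorem 6.1 bounds the error of a spectral estimator for distinct scalar indices.

**Related work.**

*Proxies and multiple treatments.* Proximal methods use exclusion restrictions on designated proxies (Miao, Geng and Tchetgen Tchetgen, 2018) or on an unknown subset of them (Yu, Shi and Tchetgen Tchetgen, 2025; Jung, 2026). Multiple conditionally independent treatments (Wang and Blei, 2019) do not suffice by themselves (D'Amour, 2019).

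The closest causal results are those of Miao, Hu, Ogburn and Zhou (2023). In our terms, their auxiliary variable gives a known common index. Their null-treatment assumption gives a common index that selects fewer than half of the confounded treatments. Both require the joint law of treatments and confounder to be identified up to relabeling. They allow continuous confounders and arbitrary outcome types, which we do not. We allow unknown, nonlinear, class-specific indices of dimension up to $d-1$.

*Mixtures of regressions.* Huang, Li and Wang (2013) and Xiang and Yao (2020) use Gaussian components. Gardner (2020) and Jun and Zincenko (2026) apply outcome mixtures to binary treatments, where classes must also be matched across arms. Kitamura and Laage (2018) and Aragam and Yang (2023) allow unknown noise laws but require additive noise. Henry, Kitamura and Salanié (2014) obtain partial identification from a known excluded variable. Model (2) is a form of weak separability (Vytlacil and Yildiz, 2007). We know of no earlier identification result for mixtures in which both the nonlinear indices and the outcome families are unknown.

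*Methods.* Our count adapts the leading-term argument that bounds the rank of a web (Blaschke and Bol, 1938; Chern and Griffiths, 1978; Pereira and Pirio, 2015). The genericity proof uses the count of Taylor coefficients associated with Hilbert's thirteenth problem. The estimator ends with Jennrich's simultaneous diagonalization (Leurgans, Ross and Abel, 1993). Spans of derivatives were used to recover ridge functions by Fornasier, Vybíral and Daubechies (2021).

**Organization.** Section 2 gives background. Section 3 proves the identification theorem, and Section 4 applies it to proxies and multiple treatments. Sections 5 and 6 present and analyze the estimator. The appendices contain the remaining proofs.

## 2 Background

### 2.1 Mixtures of product measures

**Theorem 2.1** (Allman, Matias and Rhodes, 2009). *Let $\mathbb P=\sum_{u=1}^K\pi_u\prod_{v=1}^3\mathbb P_{v,u}$, with all $\pi_u>0$ and each $\mathbb P_{v,u}$ a probability measure on a Euclidean space. Suppose $\mathbb P_{v,1},\dots,\mathbb P_{v,K}$ are linearly independent for each $v$. Then $\mathbb P$ determines the $\pi_u$ and $\mathbb P_{v,u}$ up to a permutation of the classes.*

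### 2.2 Smooth families and weighted webs

Smooth means $C^\infty$, and open sets are understood to be nonempty. Fix a linear space $\mathcal T$ of bounded measurable functions of the outcome that contains the constants and separates finite signed measures.

A family $H(x)$ of finite signed measures is *smooth* if $x\mapsto\int f\,dH(x)$ is smooth for each $f\in\mathcal T$. Its derivatives are linear functionals on $\mathcal T$. Put

$$\rho_q(H,x)=\dim\operatorname{span}\{\partial^\alpha H(x):|\alpha|\le q\}.$$

This is also the dimension of the space of degree-$q$ Taylor polynomials at $x$ of the functions $\int f\,dH$.

We call $H$ *thin* on an open set if $\rho_q(H,x)=O(q^{k-1})$ as $q\to\infty$ at each of its points. If $L$ is a linear differential operator of order $m$ with smooth coefficients, then $\rho_q(LH,x)\le\rho_{q+m}(H,x)$. Such operators therefore preserve thinness.

**Definition 2.2.** Fix the weights $w_u$. A *relation* of a list $(\theta_1,\dots,\theta_K)$ is an identity

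$$\sum_{u=1}^K w_u(x)f_u(\theta_u(x))=0\tag{3}$$

on an open set, with smooth real functions $f_u$. It is *nontrivial* if some $f_u\circ\theta_u$ is not identically zero there.

The level sets of the indices form a web, and (3) is a weighted version of an abelian relation of that web.

## 3 Index Causal Inference Framework

Let $K\ge2$. The vector $X=(A,Z)$ has a positive density on a connected open set $\mathcal X=\mathcal A\times\mathcal Z\subset\mathbb R^d$. The covariate $Z$ may be absent. Let $P_u(a,z)$ be the law of the potential outcome $Y(a)$ given $U=u$ and $Z=z$. When the means exist, the conditional and average treatment effects (CATE and ATE) are

$$\tau_u(a,z)=\int y\,P_u(a,z)(dy),\qquad \tau(a)=\mathbb E[Y(a)]=\mathbb E\Big[\sum_u w_u(X)\,\tau_u(a,Z)\Big].\tag{4}$$

**Assumption 3.1** (Latent ignorability and overlap). $Y=Y(A)$ and $Y(a)\perp A\mid(U,Z)$, so that (1) holds. The weights are smooth and positive.

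**Assumption 3.2** (Index model). For some $1\le k<d$, we have $P_u=F_u\circ\theta_u$. Here $\theta_u$ is a smooth map into an open set $\Theta_u\subset\mathbb R^k$, and $F_u$ is a smooth family of probability measures on $\Theta_u$.

These two assumptions define the model class. The next two are imposed only on the true model.

**Assumption 3.3** (Richness). Each differential $d\theta_u$ has rank $k$ on a dense set. For a dense set of $t\in\Theta_u$, the derivatives $\partial^\alpha F_u(t)$, $|\alpha|\ge0$, are linearly independent.

**Assumption 3.4** (No relation). The list $(\theta_1,\dots,\theta_K)$ has no nontrivial relation.

Richness concerns one class at a time, so all classes may use the same outcome family. Submersions are open maps, so richness gives $\rho_q(P_u,x)=\binom{q+k}{k}$ for all $q$ at a dense set of $x$. Consequently,

$$P_u\text{ is not thin on any open set.}\tag{5}$$

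The condition on $F_u$ follows from completeness.

**Proposition 3.1.** *If $\int h(t)F_u(t)\,dt\ne0$ for every nonzero $h\in C_c^\infty(\Theta_u)$, then $F_u$ satisfies the condition in Assumption 3.3.*

Two large classes of smooth families are rich.

- **Transformation models.** Let $Y=\Lambda(t+\varepsilon)$, with any measurable injection $\Lambda$ and any noise law on $\mathbb R^k$. Completeness holds because $\hat h$ is entire and the characteristic function of $\varepsilon$ is nonzero near the origin. This class includes additive noise, accelerated failure times and proportional hazards.
- **Exponential families.** Let the density be proportional to $e^{t^\top S(y)}$, where no nonzero polynomial vanishes almost surely at $S(Y)$. Then $\partial^\alpha F$ equals $F$ times $S^\alpha$ plus terms of lower degree, so the derivatives are independent. Poisson ($k=1$), gamma and beta ($k=2$) outcomes are examples.

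The analyst need not know which family applies.

Assumption 3.4 is generic for fixed weights, whichever classes share an index.

**Proposition 3.2.** *Suppose the weights are linearly independent on every open set. Partition the classes into groups, and give all classes in group $g$ the same smooth index $\vartheta_g:\mathcal X\to\mathbb R^k$. Choose $q$ with*

$$\binom{q+d}{d}>2K\binom{q+k}{k}+1,$$

*which is possible because $k<d$. Add a polynomial of degree at most $q$ to each coordinate of each $\vartheta_g$. For Lebesgue-almost every choice of coefficients:*

1. *on a dense open set, the $d\vartheta_g$ have rank $k$ and pairwise different kernels;*
2. *Assumption 3.4 holds, and no list $(\vartheta_g,\dots,\vartheta_g)$ has a nontrivial relation.*

### 3.1 A concrete example

Let $X\mid U=u\sim\mathcal N(m_u,\Sigma)$, and put $\lambda_u=\Sigma^{-1}m_u$. Let $\theta_u(x)=B_ux$, where $B_u$ has rank $k$ and row space $R_u$. The outcome families are arbitrary rich families.

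**Proposition 3.3.** *In this example, Assumption 3.4 holds if and only if $\lambda_u-\lambda_v\notin R_u+R_v$ for all $u\ne v$.*

The condition holds for almost all parameters when $d\ge2k+1$. Thus three treatments suffice for scalar linear indices and any number of classes. The theorem below then excludes all competing index models, including nonlinear ones.

### 3.2 Identification in the index model

**Theorem 3.4.** *Let the true model satisfy Assumptions 3.1–3.3. Consider any model $(w'_j,\theta'_j,F'_j)$ with at most $K$ classes that satisfies Assumptions 3.1–3.2 with the same $k$ and gives the same law of $(X,Y)$. Suppose that one of the following holds.*

*(a) **Distinct indices.** For $u\ne v$, the kernels of $d\theta_u$ and $d\theta_v$ differ on a dense open set, and $w_uP_u-w_vP_v$ has no zero of infinite order.*

*(b) **Identified weights.** The two models have the same weights, and no list $(\theta_u,\dots,\theta_u)$ has a nontrivial relation.*

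*Then:*

1. *The second model has $K$ classes. On a dense open set, $\ker d\theta'_{\sigma(u)}=\ker d\theta_u$ for a locally constant permutation $\sigma$. In case (b), $\sigma$ is the identity.*
2. *If Assumption 3.4 also holds, then after one relabeling $w'_u=w_u$ and $P'_u=P_u$ on all of $\mathcal X$. Hence the law of every $Y(a)$ and the ATE are identified, and the CATE is identified up to permutation.*

The second clause of (a) serves only to keep labels consistent across $\mathcal X$. It is automatic if the weights are distinct real-analytic functions. The second clause of (b) asks that the weights be linearly independent along the level sets of each index.

*Proof.* By continuity,

$$\sum_u w_u\,F_u\circ\theta_u-\sum_j w'_j\,F'_j\circ\theta'_j=0\quad\text{on }\mathcal X.\tag{6}$$

Start with any open set $\Omega\subset\mathcal X$. We shrink it finitely many times and prove the conclusions on what remains. This proves them on a dense open set.

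**Step 1: Grouping by index.** Shrink $\Omega$ so that every $\theta_u$ is a submersion and every $\theta'_j$ has constant rank.

If $\theta'_j$ has rank $k'<k$, it factors locally through a submersion to $\mathbb R^{k'}$. Append $k-k'$ linear functions to obtain a submersion to $\mathbb R^k$, and use this in place of $\theta'_j$. There are infinitely many choices for the new kernel, because $d-k'>d-k\ge1$. We choose it different from every $\ker d\theta_u$. Thus an index replaced in this way never matches a true index.

Shrink again so that any two indices, from either model, have equal kernels everywhere or different kernels everywhere. Submersions with equal kernels are locally smooth functions of each other. Collecting terms with equal kernels turns (6) into

$$\sum_g H_g=0,\qquad H_g(x)=\sum_i b_{gi}(x)\,G_{gi}(\eta_g(x)).$$

Here the $b_{gi}$ are smooth functions, the $G_{gi}$ are smooth families, and the submersions $\eta_g$ have pairwise different kernels. By Lemma A.2, after another shrinking, **every $H_g$ is thin**.

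**Step 2: Matching the indices in case (a).** Each group contains at most one true class. If the group of $u$ contained no class of the second model, then $w_uP_u$ would be thin, contrary to (5). The second model has at most $K$ classes, so each of these $K$ groups contains exactly one, say $j=\sigma(u)$. This proves part 1.

Take local coordinates $(t,s)$ with $t=\theta_u(x)$ and $s\in\mathbb R^{d-k}$. The group sum is $H=w_uP_u-w'_jP'_j$, where $P_u$ and $P'_j$ depend only on $t$. Hence

$$\partial_{s_l}(H/w'_j)=\partial_{s_l}(w_u/w'_j)\,P_u.$$

The left side is thin. By (5), $\partial_{s_l}(w_u/w'_j)$ must vanish identically for every $l$. After shrinking, $w'_j/w_u$ is therefore a function of $t$, and

$$w'_{\sigma(u)}P'_{\sigma(u)}=w_u\,\widetilde F_u\circ\theta_u\tag{7}$$

for a smooth family $\widetilde F_u$ of finite measures.

**Step 3: Matching the indices in case (b).** Fix $u$ and use the same coordinates. Since the weights agree, the group containing $\theta_u$ has sum

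$$H=\sum_{v=1}^K w_v(t,s)\,\Delta_v(t),\qquad \Delta_v=\mathbf 1\{\theta_v\text{ is in the group}\}P_v-\mathbf 1\{\theta'_v\text{ is in the group}\}P'_v.$$

Write $w=(w_1,\dots,w_K)^\top$. By (b) and Lemma A.1, on a smaller open set there are $K$ vectors $\partial_s^\beta w$ that form a basis of $\mathbb R^K$. The corresponding equations

$$\partial_s^\beta H=\sum_v(\partial_s^\beta w_v)\Delta_v$$

express each $\Delta_v$ as a differential operator applied to $H$. Thus $\Delta_u$ is thin.

If $\theta'_u$ were outside the group, we would have $\Delta_u=P_u$, contrary to (5). This proves part 1 and gives (7) with $\sigma$ the identity.

**Step 4: Matching the outcome laws.** Substitute (7) into (6) and integrate any $f\in\mathcal T$. The result is a relation (3) with

$$f_u(t)=\int f\,d\big(F_u(t)-\widetilde F_u(t)\big).$$

Assumption 3.4 makes it trivial. Since $\mathcal T$ separates measures, $w'_{\sigma(u)}P'_{\sigma(u)}=w_uP_u$ on $\Omega$. Taking total masses gives equality of the weights, and division then gives equality of the laws.

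**Step 5: Global labels and causal effects.** In case (b), continuity extends the equalities to $\mathcal X$.

In case (a), let $E_\sigma$ be the set of points where $w'_{\sigma(u)}P'_{\sigma(u)}-w_uP_u$ vanishes to infinite order for every $u$. These finitely many closed sets cover a dense set, so they cover $\mathcal X$. They are disjoint by the second clause of (a). Since $\mathcal X$ is connected, one of them equals $\mathcal X$.

Finally, the law of $Y(a)$ is $\mathbb E[\sum_u w_u(X)P_u(a,Z)]$, which is the same in both models. ∎

**Remark 3.5.** Part 1 does not use Assumption 3.4. For $k=1$, it already identifies the ratio of the marginal effects of any two treatments within each class. In case (a), Steps 1 and 2 also show that $(k,K)$ is the lexicographically smallest pair for which the observed law has an index representation.

### 3.3 Sharpness

**Relations prevent identification.** Suppose (3) is nontrivial on $\Omega$. Suppose also that $P_u(x)\ge\nu_0$ for all $u$ and $x\in\Omega$, where the measure $\nu_0$ is not concentrated at one point. Choose a signed measure $\nu\ne0$ of total mass zero with $|\nu|\le\nu_0$.

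On a small ball where the relation is nontrivial, $F_u+\epsilon f_u\nu$ is a family of probability measures for small $\epsilon$. It leaves (1) unchanged and alters the class-specific laws. Under this minorization, Assumption 3.4 is therefore necessary for identification on every subdomain.

**The bound $k<d$ is optimal.** Let $Z$ be absent and $\theta_u(x)=x$. For any smooth bump function $\chi$, the choice $f_1=\chi w_2$, $f_2=-\chi w_1$ is a relation. The perturbation above changes $\tau(a)$ by

$$\epsilon\,\chi(a)\,\{\pi_1w_2(a)-\pi_2w_1(a)\}\int y\,d\nu,\qquad \pi_u=\mathbb P(U=u).$$

This can be made nonzero unless $w_1/w_2$ is constant.

**Richness cannot be dropped.** Every smooth model for a binary outcome with probabilities in $(0,1)$ is an index model with $k=1$: take $\theta_u$ to be the success probability. The preceding perturbation then stays in the model class, even if the true indices satisfy Assumption 3.4.

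## 4 Multi-proxy and Multi-treatment Causal Inference

We say that three variables are *views* of $U$ if their joint law has the form and satisfies the hypotheses of Theorem 2.1, with $U$ as the class label. No exclusion restriction is imposed on them. We take $K$ and the index dimensions as given.

**Corollary 4.1.** *Under latent ignorability, the ATE is identified, and the CATE is identified up to permutation, in each of the following settings.*

1. ***No views.** Assumptions 3.1–3.4 and condition (a) hold. The treatments and covariates may be arbitrarily dependent given $U$.*
2. ***Multi-treatment.** The treatments $A_1,A_2,A_3$ are views. The outcome satisfies Assumptions 3.1–3.4 and the second clause of (b).*
3. ***Multi-proxy.** The proxies $Z_1,Z_2,Z_3$ are views. The mixture for $A$ given $Z$ and the mixture for $Y$ given $(A,Z)$ both have smooth positive weights and satisfy Assumptions 3.2–3.4 and the second clause of (b).*
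4. ***Multi-proxy with a discrete treatment.** The proxies are views and $A$ takes finitely many values. In each arm, the mixture for $Y$ given $Z$ has smooth positive weights and satisfies Assumptions 3.2–3.4 and (a). The functions $p_{u,a}(z)=\mathbb P(U=u,A=a\mid Z=z)$ are positive and linearly independent.*

*Proof.* Setting 1 is Theorem 3.4(a). In setting 2, Theorem 2.1 and Bayes' rule identify the weights, so Theorem 3.4(b) applies.

In setting 3, Theorem 2.1 identifies the law of $(U,Z)$. The recovery of the components in Theorem 3.4 uses only (1), so it applies with $(Z,A)$ in place of $(X,Y)$. This identifies the law of $(U,Z,A)$, and hence the weights for the outcome. A second application identifies the outcome laws.

In setting 4, Theorem 3.4(a) identifies the pairs $(p_{u,a},P_u(a,\cdot))$ up to a separate permutation in each arm. Theorem 2.1 identifies $\mathbb P(U=u\mid Z=\cdot)=\sum_a p_{u,a}$. By linear independence this expansion is unique, which matches the classes across arms. ∎

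## 5 Tensor-decomposition-based Estimation

We now take $k=1$ and let $X$ range over $[0,1]^d$. Choose outcome features $T=(T_1,\dots,T_M)$ with $T_1=1$ and $T_2(y)=y$. No parametric form is assumed for their means. Define

$$\mu_u(t)=\int T\,dF_u(t),\qquad v_u(x)=\mu_u(\theta_u(x)),\qquad p(x)=\mathbb E[T(Y)\mid X=x]=\sum_u w_u(x)v_u(x).$$

The first coordinate of $v_u$ is $1$, and the second is the CATE. We use finite-order versions of the earlier conditions.

**Assumption 5.1.** For integers $r\ge1$ and $b\ge2r+2$, the functions $w_u,\theta_u,\mu_u$ are $C^b$, and at every $x\in[0,1]^d$:

1. the gradients $\nabla\theta_u(x)$ are nonzero and pairwise nonparallel;
2. the vectors $\mu_u^{(i)}(\theta_u(x))$, for $u\le K$ and $0\le i\le r+1$, are linearly independent;
3. the functions $w_u(\cdot)\{\theta_u(\cdot)-\theta_u(x)\}^i$, for $u\le K$ and $0\le i\le r$, have linearly independent degree-$r$ Taylor polynomials at $x$.

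In the example of Section 3.1 with $k=1$, condition 3 holds with $r=2K-2$ whenever condition 1 and Assumption 3.4 hold. We verify this in the proof of Proposition 3.3.

Let $J(x)$ be the matrix with columns $\partial^\alpha p(x)$, $|\alpha|\le r$. Let $\Pi(x)$ be the orthogonal projector onto the orthogonal complement of its range. Both are determined by the observed law.

**Lemma 5.1.** *Under Assumption 5.1, $J(x)$ has rank $K(r+1)$, and*

$$\bigcap_{|\alpha|\le r}\ker\partial^\alpha\Pi(x)=\operatorname{span}\{v_1(x),\dots,v_K(x)\}.\tag{8}$$

*The vectors $y_u=\Pi(x)\mu_u^{(r+1)}(\theta_u(x))$ are linearly independent, and for every $e\in\mathbb R^d$,*

$$\big(\partial_e^{r+1}\Pi(x)\big)\,v_u(x)=\big(-e^\top\nabla\theta_u(x)\big)^{r+1}y_u.\tag{9}$$

*Proof.* Expand each $\mu_u$ about $\theta_u(x)$. This factors $J(x)$ as the matrix with columns $\mu_u^{(i)}(\theta_u(x))$, $i\le r$, times a matrix that has full row rank by condition 3. These columns therefore span the range of $J(x)$. Condition 2 gives the rank of $J(x)$ and the independence of the $y_u$. Since the rank is constant, $\Pi$ is $C^{b-r}$.

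Next expand $\mu_u^{(i)}(\theta_u(x))$ about $\theta_u(x+he)$. The projector $\Pi(x+he)$ removes all derivatives of order at most $r$. For $0\le i\le r$, this gives

$$\Pi(x+he)\,\mu_u^{(i)}(\theta_u(x))=\frac{(-h\,e^\top\nabla\theta_u(x))^{r+1-i}}{(r+1-i)!}\,y_u+o(h^{r+1-i}).$$

At boundary points we use the open cone of inward directions, which suffices because directional derivatives are polynomial in $e$.

Taking $i=0$ proves (9) and the inclusion $\supset$ in (8). Conversely, a vector in the left side of (8) lies in $\ker\Pi(x)$, so it is a combination of the $\mu_u^{(i)}(\theta_u(x))$ with $i\le r$. Let $i$ be the largest order that occurs, and choose $e$ orthogonal to no gradient. Since the $y_u$ are independent, the image of this vector under $\Pi(x+he)$ has order exactly $h^{r+1-i}$. Hence $i=0$. ∎

Equation (9) describes the slices of a tensor of rank $K$ whose factors give the $v_u(x)$. This leads to the following estimator, based on $n$ i.i.d. observations and a failure probability $\delta$.

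**Step 1: Regression.** Divide $[0,1]^d$ into cubes of side $h$, where $h^{-1}=\lceil(n/\log(n/\delta))^{1/(2b+d)}\rceil$. In each cube, regress $T(Y)$ on polynomials of degree at most $b-1$. At a query point $x$, let $\hat p$ be the fitted polynomial of its cube.

**Step 2: Subspace recovery.** Form $\hat J$ from $\hat p$ near $x$. Let $\hat\Pi$ project onto the complement of its top $K(r+1)$ left singular vectors. Let the columns of $\hat V$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $\sum_{|\alpha|\le r}(\partial^\alpha\hat\Pi(x))^2$.

**Step 3: Tensor decomposition.** Put $\hat S_e=(\partial_e^{r+1}\hat\Pi(x))\hat V$. Give each pair $e,e'\in\{0,\dots,(r+1)K^2\}^d$ a score equal to the smaller of

- the least singular value of $\hat S_e$;
- the least gap between the real parts of the eigenvalues of $\hat S_e^\dagger\hat S_{e'}$.

For the best pair, multiply the eigenvectors of $\hat S_e^\dagger\hat S_{e'}$ by $\hat V$ and scale their first coordinates to $1$. Call the results $\hat v_u(x)$, and set $\hat w(x)=[\hat v_1(x),\dots,\hat v_K(x)]^\dagger\hat p(x)$.

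**Step 4: Causal estimation.** Fix labels at the origin. Carry them to $x$ by nearest-neighbor matching of the $\hat v_u$ along $n$ equal steps of the segment from $0$ to $x$. Let $\hat\tau_u$ be the second coordinate of $\hat v_u$, and set

$$\hat\tau(a)=\frac1n\sum_{i=1}^n\sum_{u=1}^K\hat w_u(X^{(i)})\,\hat\tau_u(a,Z^{(i)}).$$

## 6 Non-asymptotic Guarantees

**Theorem 6.1.** *Suppose latent ignorability and Assumption 5.1 hold. Suppose the density of $X$ is bounded above and away from zero on $[0,1]^d$, and $T(Y)-p(X)$ is uniformly sub-Gaussian given $X$. For $n\ge2$ and $\delta\in(0,1/2)$, put*

$$\epsilon_n=\Big(\frac{\log(n/\delta)}{n}\Big)^{\frac{b-2r-1}{2b+d}}.$$

*There are constants $c,C>0$, depending on the model but not on $n$, $\delta$ or $a$, with the following property. If $\epsilon_n\le c$, then for each $a$, with probability at least $1-\delta$ and after one relabeling,*

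$$\max_u\sup_x\big\{|\hat w_u(x)-w_u(x)|+|\hat\tau_u(x)-\tau_u(x)|\big\}\le C\epsilon_n,\qquad |\hat\tau(a)-\tau(a)|\le C\epsilon_n.$$

The rate is that of estimating derivatives of order $2r+1$ in ordinary regression (Stone, 1982). Its exponent tends to $1/2$ as $b$ grows. We do not claim that it is minimax for this problem.

## 7 Conclusion and Future Directions

Under categorical confounding, one unknown direction of substitution in each class generically identifies causal effects on a rich outcome. Views of the confounder supply the weights when classes share an index, and they match classes across the arms of a discrete treatment.

Our assumptions and those of Saha, Bates and Shah are not nested. They restrict only the outcome mean, whereas our index governs the whole outcome law. Richness excludes binary outcomes. For $k=2$, it also excludes Gaussian outcomes with freely varying mean and variance, because that family satisfies the heat equation. Identification for such families remains open, as do rates for shared or multivariate indices.

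## Appendix A. Auxiliary Lemmas

**Lemma A.1.** *Let $w(t,s)\in\mathbb R^K$ be smooth on an open set, where $t$ may be absent. Either the vectors $\partial_s^\beta w$, $|\beta|\ge0$, span $\mathbb R^K$ on a dense open subset, or $f(t)^\top w(t,s)=0$ on some box for a smooth, nowhere zero $f$.*

*Proof.* The set where the vectors span is open. Suppose it is not dense. Take an open set that it misses, and restrict to the open part where the dimension of the span is largest.

There the span is a smooth vector bundle of rank less than $K$, closed under each $\partial_{s_l}$. A local frame thus solves a linear differential equation in each $s_l$. By uniqueness of solutions, the span does not depend on $s$ on a small box. Take $f(t)$ to be a nonvanishing smooth section of its orthogonal complement. ∎

**Lemma A.2.** *Let $\eta_1,\dots,\eta_N:\Omega\to\mathbb R^k$ be submersions whose kernels are pairwise different at every point. Let*

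$$H_g(x)=\sum_{i=1}^m b_{gi}(x)\,G_{gi}(\eta_g(x)),$$

*with smooth functions $b_{gi}$ and smooth families $G_{gi}$. If $\sum_gH_g=0$, then all $H_g$ are thin on some open subset of $\Omega$.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$.

**Step 1: Differential equations along the level sets.** Complete $\eta_g$ to local coordinates $(t,s)$, and let $X_{gl}=\partial_{s_l}$ for $l\le d-k$. The $m+1$ vectors $b_g,X_{gl}b_g,\dots,X_{gl}^mb_g\in\mathbb R^m$ are linearly dependent.

Let $j$ be least such that the first $j+1$ of them are dependent throughout some open set. On a smaller open set, the first $j$ are independent. Cramer's rule then gives $X_{gl}^jb_g=\sum_{i<j}a_iX_{gl}^ib_g$ with smooth $a_i$.

Since $X_{gl}$ annihilates functions of $\eta_g$, the family $H_g$ satisfies the same equation. Apply $X_{gl}^{m-j}$ to that equation, and repeat the construction for each $(g,l)$. On a common open set we obtain

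$$\big(X_{gl}^m+\text{terms of order less than }m\big)H_g=0\quad\text{for all }g,l.\tag{10}$$

**Step 2: Leading terms.** Fix $x$ in this set and put $e_{gl}=X_{gl}(x)$. These vectors form a basis of $\ker d\eta_g(x)$.

Each $f\in\mathcal T$ gives a tuple of functions $h_g=\int f\,dH_g$. Consider the tuples that have no Taylor terms of degree below $i$ at $x$. Let $\mathcal S_i$ be the space of their degree-$i$ terms $(\bar h_1,\dots,\bar h_N)$. Filtering the tuples by order of vanishing gives

$$\rho_q(H_g,x)\le\sum_{i=0}^q\dim\mathcal S_i.\tag{11}$$

The lowest-degree terms of (10) and of $\sum_gH_g=0$ show that every element of $\mathcal S_i$ satisfies

$$\partial_{e_{gl}}^m\bar h_g=0\quad\text{for all }g,l,\qquad \sum_g\bar h_g=0.\tag{12}$$

**Step 3: Counting.** Fix $g$. The kernels are different and have equal dimension. So for each $g'\ne g$, we can choose a vector $e(g')$ among the $e_{g'l}$ that lies outside $\ker d\eta_g(x)$. The constant-coefficient operator

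$$Q=\prod_{g'\ne g}\partial_{e(g')}^m$$

annihilates every $\bar h_{g'}$ with $g'\ne g$. By (12), it also annihilates $\bar h_g$.

Use linear coordinates $(t,s)$ centered at $x$ with $\partial_{s_l}=\partial_{e_{gl}}$. Then

$$\bar h_g=\sum_{\beta\in\{0,\dots,m-1\}^{d-k}}s^\beta c_\beta(t),\qquad Q=Q_0(\partial_t)+\text{terms containing }\partial_s.$$

By the choice of the $e(g')$, the polynomial $Q_0$ is nonzero and homogeneous of degree $D=m(N-1)$.

The coefficient of $s^\beta$ in $Q\bar h_g=0$ determines $Q_0c_\beta$ from the $c_{\beta'}$ with $|\beta'|>|\beta|$. Proceeding downward in $|\beta|$, each $c_\beta$ is determined up to a homogeneous element of $\ker Q_0$ of degree $i-|\beta|$.

For $q\ge D$, the operator $Q_0(\partial_t)$ maps the polynomials of degree at most $q$ onto those of degree at most $q-D$. Indeed, its adjoint for the inner product $\langle t^\alpha,t^{\alpha'}\rangle=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$ is multiplication by $Q_0(t)$, which is injective. Its kernel on this space therefore has dimension $\binom{q+k}{k}-\binom{q-D+k}{k}$.

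Summing over $g$ and $\beta$ gives

$$\sum_{i=0}^q\dim\mathcal S_i\le Nm^{d-k}\left[\binom{q+k}{k}-\binom{q-D+k}{k}\right]=O(q^{k-1}).$$

The lemma follows from (11). ∎

## Appendix B. Omitted Proofs

**Proof of Proposition 3.1.** For each $q$, the set where the derivatives of order at most $q$ are independent is open. Suppose it is not dense. Then their rank is constant and deficient on some open set.

Cramer's rule, applied with finitely many test functions, gives a nonzero differential operator $L$ with smooth coefficients such that $LF_u=0$ on a smaller open set. Choose a smooth $\psi$ with compact support there and $h=L^*\psi\ne0$. Integration by parts gives $\int hF_u\,dt=0$, a contradiction.

Each of these open sets is therefore dense. By Baire's theorem, so is their intersection. ∎

**Proof of Proposition 3.2.** At a fixed point $x_0$, the derivatives of the perturbed indices up to order $q$ are an invertible affine function of the coefficients. Part 1 therefore holds at $x_0$ for almost every choice. It then holds at all rational points, and hence on a dense open set.

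Call $x_0$ *exceptional* if, for some group $g$ and coordinate $i$, there is a function

$$\Psi(x,t)=\sum_{u=1}^K w_u(x)f_u(t)+\sum_{u\notin g}w_u(x)h_u(\theta_u(x)),$$

with smooth $f_u,h_u$, such that $\Psi(x,\vartheta_g(x))=0$ near $x_0$ and $\partial_{t_i}\Psi(x_0,\vartheta_g(x_0))\ne0$.

At such a point, implicit differentiation determines the $\binom{q+d}{d}-1$ derivatives of orders $1,\dots,q$ of the $i$th coordinate of $\vartheta_g$. They are rational functions of the derivatives of the other index coordinates and of at most $2K\binom{q+k}{k}$ derivatives of the $f_u$ and $h_u$. Holding the former fixed, they lie in a smooth image of a space of lower dimension.

By Fubini's theorem, $x_0$ is exceptional only for a null set of coefficients. So for almost every choice, no rational point is exceptional. The exceptional set is open, and hence it is empty.

Now take a relation (3), and define

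$$R^g_{\beta,\alpha}(x)=\sum_{u\in g}\partial^\beta w_u(x)\,(\partial^\alpha f_u)(\vartheta_g(x)).$$

Since no point is exceptional, $R^g_{0,\alpha}=0$ for $|\alpha|=1$. Each of these identities again has the form $\Psi(x,\vartheta_g(x))=0$. By induction, $R^g_{0,\alpha}=0$ for all $|\alpha|\ge1$.

Write $1_j$ for a unit multi-index. The chain rule gives

$$\partial_jR^g_{\beta,\alpha}=R^g_{\beta+1_j,\alpha}+\sum_i(\partial_j\vartheta_{g,i})\,R^g_{\beta,\alpha+1_i}.$$

Induction on $|\beta|$ now yields $R^g_{\beta,\alpha}=0$ for $|\alpha|\ge1$, and $\sum_gR^g_{\beta,0}=0$. Thus the vector $(f_u(\theta_u(x)))_u$ is orthogonal to every $\partial^\beta w(x)$.

By Lemma A.1 with $t$ absent, these derivatives span $\mathbb R^K$ on a dense set. The relation is therefore trivial. The same argument, with a single sum over all classes, applies to each list $(\vartheta_g,\dots,\vartheta_g)$. ∎

**Proof of Proposition 3.3.** After removing a common positive factor and rescaling the $f_u$, (3) becomes

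$$\sum_ue^{\lambda_u^\top x}f_u(B_ux)=0.$$

If $\lambda_u-\lambda_v=B_u^\top\alpha+B_v^\top\beta$, then $f_u(t)=e^{-\alpha^\top t}$ and $f_v(t)=-e^{\beta^\top t}$ give a nontrivial relation.

Suppose this happens for no pair, and fix $u$. For each $v\ne u$, choose $e_v\in\ker B_u\cap\ker B_v$ with $e_v^\top(\lambda_u-\lambda_v)\ne0$. The operator $\prod_{v\ne u}(\partial_{e_v}-e_v^\top\lambda_v)$ removes all other terms and multiplies term $u$ by a nonzero constant. Every relation is therefore trivial.

For the claim after Assumption 5.1, let $k=1$ and $r=2K-2$. Suppose the $f_u$ are polynomials of degree at most $r$ and the sum has zero degree-$r$ Taylor polynomial at $x$. The operator above has order $K-1$, so all derivatives of $f_u$ of order at most $K-1$ vanish at $B_ux$.

If some $f_u\ne0$, the lowest remaining degree $j\ge K$ gives a linear dependence among the $j$th powers of the linear forms $B_u$. These powers are independent. To isolate the $u$th one, differentiate once for each $v\ne u$ in a direction from $\ker B_v\setminus\ker B_u$. Hence all $f_u$ vanish. ∎

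**Proof of Theorem 6.1.** Constants may change from line to line. They are uniform in $x$ by compactness.

**Step 1: Derivatives of the regression.** Put $L=\log(n/\delta)$ and rescale each cube to unit size. When $\epsilon_n$ is small, $nh^d/L$ is large. Bernstein's inequality and a union bound show that, with probability at least $1-\delta/4$, every design Gram matrix has eigenvalues between $cnh^d$ and $Cnh^d$.

Condition on the design. By Taylor's theorem and a sub-Gaussian union bound, with probability at least $1-\delta/4$, all fitted coefficients differ from the rescaled Taylor coefficients by at most

$$C\Big(h^b+\sqrt{L/(nh^d)}\Big)\le Ch^b.$$

Undoing the rescaling gives

$$\sup_x\max_{|\alpha|\le2r+1}\|\partial^\alpha\hat p(x)-\partial^\alpha p(x)\|\le Ch^{b-2r-1}\le C\epsilon_n.$$

We work on this event.

**Step 2: Projectors.** The $K(r+1)$ positive eigenvalues of $JJ^\top$ are bounded away from zero. A spectral projector is a smooth function of its matrix as long as the spectral gap persists. By the chain rule, the derivatives of $\Pi$ up to order $r+1$ at $x$ are smooth functions of the derivatives of $p$ up to order $2r+1$ at $x$. Their errors are therefore at most $C\epsilon_n$.

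By (8), the matrix $\sum_{|\alpha|\le r}(\partial^\alpha\Pi)^2$ has a kernel of dimension exactly $K$ at every $x$, so it too has a uniform gap. Hence $\|\hat V-V\|\le C\epsilon_n$ for some orthonormal basis $V$ of the span of the $v_u(x)$. Consequently $\|\hat S_e-S_e\|\le C\epsilon_n$, where $S_e=(\partial_e^{r+1}\Pi)V$.

**Step 3: Eigenvectors.** Put $\Gamma=V^\top[v_1,\dots,v_K]$ and $D_e=\operatorname{diag}((-e^\top\nabla\theta_u)^{r+1})$. Both $\Gamma$ and its inverse are bounded. By (9), $S_e=[y_1,\dots,y_K]D_e\Gamma^{-1}$. Whenever $S_e$ has full column rank,

$$S_e^\dagger S_{e'}=\Gamma D_e^{-1}D_{e'}\Gamma^{-1}.\tag{13}$$

The population score of $(e,e')$ is positive whenever

$$\prod_u e^\top\nabla\theta_u\ \prod_{u<v}\big[(D_{e'})_{uu}(D_e)_{vv}-(D_{e'})_{vv}(D_e)_{uu}\big]\ne0.$$

Since the gradients are nonparallel, this polynomial in $(e,e')$ is nonzero. Its degree is at most $(r+1)K^2$, so it does not vanish on the whole search grid. By compactness, the best population score is bounded below uniformly in $x$.

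For any pair in which $S_e$ or $\hat S_e$ has least singular value bounded below, (13) gives

$$\Gamma^{-1}\hat S_e^\dagger\hat S_{e'}\Gamma=D_e^{-1}D_{e'}+O(\epsilon_n).$$

By Gershgorin's theorem, the estimated and population scores of such a pair differ by $O(\epsilon_n)$. The selected pair therefore has a population score bounded below.

Its Gershgorin discs are disjoint for small $\epsilon_n$. The estimated eigenvalues are then simple and real, and the eigenvectors are within $O(\epsilon_n)$ of the columns of $\Gamma$, up to scale. Since the first coordinate of $v_u$ is $1$, normalization gives $\|\hat v_u-v_u\|\le C\epsilon_n$ up to a permutation. The matrix $[v_1,\dots,v_K]$ has least singular value bounded below, so also $\|\hat w-w\|\le C\epsilon_n$.

**Step 4: Labels and the ATE.** The $v_u$ are Lipschitz and uniformly separated. For small $\epsilon_n$, nearest-neighbor matching over steps of length at most $\sqrt d/n$ preserves the labels. This proves the first bound.

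It follows that $\hat\tau(a)$ is within $C\epsilon_n$ of the sample mean of the bounded variable $\sum_u w_u(X)\tau_u(a,Z)$. By (4), this variable has mean $\tau(a)$. With probability at least $1-\delta/2$, Hoeffding's inequality bounds the remaining error by $C\sqrt{\log(4/\delta)/n}\le C\epsilon_n$. A union bound completes the proof. ∎
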